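\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{When Is the Direct Contact Membrane Distillation Operator Diagonalizable?}
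\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heat transfer in direct contact membrane distillation (DCMD) is modeled by two advection-diffusion equations on a rectangle, coupled through one side. Ghattassi, Laleg and Vivalda observed that the operator of this system is diagonalizable when the two flows are co-current and have the same P\'eclet number. We prove the converse, for all positive constant coefficients and all lengths of the module. In every counter-current module, and in every co-current module with unequal P\'eclet numbers, the operator has no Riesz basis of eigenvectors. It does not even have a Riesz basis of generalized eigenvectors of bounded order, and no compact perturbation creates one. The obstruction is a family of high-frequency resonances between the two channels. We construct them by Diophantine arguments, which depend on the ratio of the diffusivities and on the aspect ratio of the module.
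\end{abstract}

\section{Introduction}

Membrane distillation extracts fresh water from brine by means of low-grade heat. In its direct contact version (DCMD), a warm feed and a cold permeate flow along the two faces of a hydrophobic membrane, either in the same direction (co-current) or in opposite directions (counter-current). The two temperatures obey advection-diffusion equations that interact only through the membrane \cite{Eleiwi,GLV}. Ghattassi, Laleg and Vivalda \cite{GLV} studied this system by semigroup methods. In \cite[Section 4]{GLV} they noticed that an exponential change of unknowns makes the co-current operator self-adjoint, provided that the ratio of velocity to diffusivity, which is the P\'eclet number, is the same in both channels. The lack of self-adjointness in the other cases guided their choice of a control method.

Our purpose is to decide whether this matching condition is a limitation of one change of unknowns or a property of the system. As in \cite[Section 2.6]{TW}, an operator is called \emph{diagonalizable} if it has a Riesz basis of eigenvectors. This is the property on which modal methods rest, and it does not require a pointwise symmetrizer. One could well expect it to hold for most parameters. Each channel alone is diagonalizable at every velocity, and the coupling is a boundary term of lower order. For scalar operators on an interval, terms of this kind preserve the Riesz basis property, up to finitely many Jordan blocks \cite{MS19}.

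We show that the matching condition is nevertheless necessary, and that there are no exceptional parameter values (Theorem~\ref{main}). In particular, the counter-current operator is never diagonalizable, however weak the coupling, and the co-current operator loses the property under an arbitrarily small error in one flow rate. The conclusion persists if Jordan chains of bounded length are allowed and a compact operator, such as a bounded feedback of finite rank, is added.

We know of no earlier result on this question outside the matched case. The perturbation criteria of Mityagin and Siegl \cite{MS19}, recently extended to multiple eigenvalues \cite{MS26}, give sufficient conditions, in which the perturbation is dominated by the spectral gaps at high frequency. In our problem the mean gap and the coupling are both of order one. Negative results are well developed in one dimension. For Hill operators, the Riesz basis property fails when the angle between two neighboring eigenfunctions degenerates \cite{DM,GT}, and Kolb and Krej\v{c}i\v{r}\'{\i}k \cite{KK} studied a diffusion whose basis properties depend on the arithmetic of a parameter. We also look for degenerating angles. To find them among the densely packed eigenvalues of a two-dimensional problem, we borrow the idea of limit operators \cite{RRS} and let the axial frequency tend to infinity. The main work is to show that a bad limit exists for every prescribed set of unmatched coefficients. It relies on an Oppenheim-type theorem of Bandi and Ghosh \cite{BG}, on Pell equations, and on a theorem of Siegel \cite{Siegel}.

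Section~\ref{s:model} presents the model and the theorem. Section~\ref{s:limits} introduces the high-frequency limits and a necessary condition on them, whose proof is deferred to Appendix~\ref{s:app}. We show that this condition fails for distinct diffusivities in Section~\ref{s:distinct} and for equal diffusivities in Section~\ref{s:equal}. Section~\ref{s:concl} contains comments and open questions.

\section{The DCMD operator and the main result}\label{s:model}

\subsection{The model}
Let $\Omega=(0,1)\times(0,L)$ and $\X=L^2(\Omega;\C)^2$. The index $j\in\{f,p\}$ refers to the feed or the permeate. The length $L$, the diffusivities $\alpha_j$, the speeds $\beta_j$ and the exchange coefficients $\gamma_j$ are positive constants. We set $\sigma=1$ in the co-current case and $\sigma=-1$ in the counter-current case. The operator of \cite{GLV} is
\[
A(f,p)=\bigl(\alpha_f\Delta f-\beta_f\partial_yf,\ \alpha_p\Delta p-\sigma\beta_p\partial_yp\bigr),
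\]
with the following boundary conditions.
\begin{itemize}
\item Each temperature vanishes at its inlet and has zero normal derivative at its outlet. The feed goes from $y=0$ to $y=L$. The permeate does the same if $\sigma=1$, and goes from $y=L$ to $y=0$ if $\sigma=-1$.
\item On the wall $x=0$, we have $\partial_xf=\partial_xp=0$.
\item On the membrane $x=1$, we have $\partial_xf=-\gamma_f(f-p)$ and $\partial_xp=\gamma_p(f-p)$.
\end{itemize}
The operator is defined by its sesquilinear form on the space $\mathbf V$ of pairs in $H^1(\Omega)^2$ that satisfy the inlet conditions. It has compact resolvent. A nonzero vector $\phi$ is a generalized eigenvector of order at most $d$ if $(A-z)^d\phi=0$ for some $z\in\C$.

\begin{thm}\label{main}
For all positive $L,\alpha_j,\beta_j,\gamma_j$ and for $\sigma=\pm1$, the following are equivalent.
\begin{enumerate}
\item[(i)] The flow is co-current and $\beta_f/\alpha_f=\beta_p/\alpha_p$.
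\item[(ii)] $A$ is self-adjoint for some equivalent inner product on $\X$.
\item[(iii)] $A$ is diagonalizable.
\item[(iv)] There are a compact operator $F$ on $\X$ and an integer $d$ such that $\X$ has a Riesz basis of generalized eigenvectors of $A+F$ of order at most $d$.
\end{enumerate}
\end{thm}

\subsection{Reduction to a boundary perturbation}
Put $h_j=\beta_j/(2\alpha_j)$. We use the substitution of \cite{GLV}, normalized as
\[
f=\sqrt{\alpha_f\gamma_f}\;e^{h_f(y-L/2)}u_f,\qquad p=\sqrt{\alpha_p\gamma_p}\;e^{\sigma h_p(y-L/2)}u_p .
\]
It shows that $-A$ is similar to the form sum
\begin{equation}\label{T}
T=T_0-\Gamma^*W\Gamma,\qquad W=g\begin{pmatrix}0&w\\ w^{-1}&0\end{pmatrix},\qquad w(y)=e^{\eta(2y/L-1)},
\end{equation}
where
\[
g=\sqrt{\alpha_f\alpha_p\gamma_f\gamma_p},\qquad \eta=(\sigma h_p-h_f)L/2 .
\]
Here $\Gamma:\mathbf V\to L^2(0,L)^2$ is the trace on the membrane. The operator $T_0$ is self-adjoint and acts on channel $j$ as $\alpha_j(-\Delta+h_j^2)$. Its boundary conditions are Dirichlet at the inlet, Neumann on the wall, and Robin at the outlet and on the membrane, with coefficients $h_j$ and $\gamma_j$ respectively.

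Condition (i) means that $\eta=0$. In that case $T$ is self-adjoint, so that (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv); this is the observation of \cite{GLV}. \emph{From now on we assume $\eta\ne0$, and we show that (iv) is impossible.}

\subsection{The uncoupled modes}
Let $\N=\{0,1,2,\dots\}$ and $\ell=L^{-2}$. The operator $T_0$ has an orthonormal basis of eigenvectors $e_{j,m,n}=X_{j,m}(x)Y_{j,n}(y)$, supported in channel $j$, where $m\in\N$ and $n\in\N+\frac12$. Note that $n$ is a half-integer.

The function $X_{j,m}$ is a multiple of $\cos(\xi_{j,m}x)$, where $\xi_{j,m}\in(m\pi,m\pi+\frac\pi2)$ solves $\xi\tan\xi=\gamma_j$. We choose its sign so that
\[
X_{j,m}(1)=\sqrt2\,\chi_{j,m},\qquad \chi_{j,m}=\xi_{j,m}\,(\xi_{j,m}^2+\gamma_j^2+\gamma_j)^{-1/2}\in(0,1).
\]
The function $Y_{j,n}$ is a multiple of $\sin(\nu_{j,n}y')$, where $y'$ is the distance to the inlet and $\nu_{j,n}L=n\pi+\arctan(h_j/\nu_{j,n})$. With suitable signs, $Y_{j,n}=\sqrt{2/L}\,\sin(n\pi y/L)+O(1/n)$ uniformly, except that the sine becomes a cosine when $j=p$ and $\sigma=-1$. The eigenvalues are
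\[
E_{j,m,n}=\alpha_j(\xi_{j,m}^2+\nu_{j,n}^2+h_j^2).
\]
We have $\xi_{j,m}^2=\pi^2m^2+2\gamma_j+o(1)$ and $\nu_{j,n}^2+h_j^2=\pi^2\ell n^2+\kappa_j+o(1)$, where $\kappa_j=h_j^2+2h_j/L$. Hence
\begin{equation}\label{E}
E_{j,m,n}=\pi^2\alpha_j(m^2+\ell n^2)+c_j+o(1),\qquad c_j=\alpha_j(2\gamma_j+\kappa_j),
\end{equation}
as $m,n\to\infty$, and the remainder is bounded for all $m,n$.

For $k\in\Z$ define
\begin{equation}\label{ak}
a_k=2g\,\frac{(-1)^ke^{\eta}-e^{-\eta}}{4\eta^2+\pi^2k^2}\times
\begin{cases}2\eta&\text{if }\sigma=1,\\ -\pi k&\text{if }\sigma=-1.\end{cases}
\end{equation}
Then $a_{-k}=\sigma a_k$, and $a_k\neq0$ for $k\ne0$. Moreover $a_0>0$ if $\sigma=1$, and $a_0=0$ if $\sigma=-1$. As $k\to\infty$,
\begin{equation}\label{asym}
|a_k|\sim Ck^{-\varsigma}\cosh\eta\quad(k\text{ odd}),\qquad |a_k|\sim Ck^{-\varsigma}|\sinh\eta|\quad(k\text{ even}),
\end{equation}
with $\varsigma=(3+\sigma)/2$ and the same constant $C>0$. Let $\sW$ be the matrix indexed by $\{f,p\}\times\Z$ whose only nonzero entries are
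\begin{equation}\label{W}
\sW(f,r;p,s)=a_{r-s},\qquad \sW(p,r;f,s)=(-1)^{r-s}a_{r-s}.
\end{equation}

\begin{lemma}\label{l:W}
Regard $Y_{j,n}$ as a vector of $L^2(0,L)^2$ supported in channel $j$, and as zero if $n<0$. For fixed $(j,s)$, the sequence $\bigl(2\langle WY_{j,n+s},Y_{j',n+r}\rangle\bigr)_{j',r}$ converges in square-summable norm, as $n\to\infty$, to the column $(j,s)$ of $\sW$. In particular $\|\sW\|\le2\|W\|$.
\end{lemma}

\begin{proof}
By the Riemann--Lebesgue lemma, $2g\int_0^LwY_{f,n+k}Y_{p,n}$ tends to $\frac{2g}L\int_0^Lw\cos(k\pi y/L)\,dy$ if $\sigma=1$, and to the same expression with a sine if $\sigma=-1$. This is $a_k$. The substitution $y\mapsto L-y$ shows that replacing $w$ by $w^{-1}$ gives $\sigma(-1)^ka_k=(-1)^ka_{-k}$. Thus the entries converge. The squared norm of the sequence is $4g^2\|w^{\pm1}Y_{j,n+s}\|^2$, which tends to $\frac{4g^2}L\int_0^Lw^2$. By Parseval's identity for cosine or sine series, this equals $\sum_ka_k^2$. So the convergence holds in norm.
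\end{proof}

\section{High-frequency limits}\label{s:limits}

Let $n_i\in\N+\frac12$ and $\lambda_i\in\R$ both tend to $+\infty$. For $r\in\Z$, the \emph{line} $(j,r)$ consists of the vectors $e_{j,m,n_i+r}$, $m\in\N$.

\begin{definition}\label{d:limit}
The line $(j,r)$ is called
\begin{itemize}
\item \emph{empty} if $\min_m|E_{j,m,n_i+r}-\lambda_i|\to\infty$. It then carries no mode.
\item \emph{simple} if $E_{j,m_i,n_i+r}-\lambda_i$ has a finite limit for some sequence $m_i\to\infty$. It then carries one mode $\mu$. Its energy $E_\mu$ is this limit, and its weight is $\chi_\mu=1$.
\item \emph{grazing} if $E_{j,m,n_i+r}-\lambda_i$ has a finite limit for every fixed $m$. It then carries one mode $\mu$ for each $m$. Its energy $E_\mu$ is this limit, and its weight is $\chi_\mu=\chi_{j,m}$.
\end{itemize}
Suppose that every line is of one of these types. Let $\mathcal H$ be the Hilbert space with an orthonormal basis $(e_\mu)$ indexed by the modes. Let $\sG e_\mu$ be $\chi_\mu$ times the unit sequence supported at the line of $\mu$. The operator
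\[
H=\diag(E_\mu)-\sG^*\sW\sG
\]
on $\mathcal H$ is called a \emph{limit} of $T$.
\end{definition}

If there is no grazing line, $H$ is a bounded perturbation of a diagonal matrix. In general it is a form sum. Appendix~\ref{s:app} justifies this definition and proves the following necessary condition.

\begin{proposition}\label{p:angle}
Assume (iv). There is $\delta_0>0$ with the following property. If $H$ is any limit of $T$, if $Hu=zu$, and if $v$ lies in the range of every power of $H-z$, then
\begin{equation}\label{angle}
\|u-v\|\ge\delta_0\|u\| .
\end{equation}
In particular, the angle between eigenvectors of $H$ with different eigenvalues is bounded below, uniformly over all limits $H$.
\end{proposition}

It therefore suffices to construct limits that violate \eqref{angle} for any given $\delta_0$.

\begin{remark}\label{r:2x2}
Put $k_0=1$ if $\sigma=1$ and $k_0=2$ if $\sigma=-1$, and let $k=\pm k_0$. By \eqref{W}, two simple lines $(f,r+k)$ and $(p,r)$ are coupled antisymmetrically. Up to a multiple of the identity, their block is
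\begin{equation}\label{2x2}
\begin{pmatrix}t&-a_k\\ a_k&0\end{pmatrix},
\end{equation}
where $t$ is the difference of their energies. For $t>2|a_k|$, this matrix has two distinct eigenvalues $z$, with eigenvectors $(a_k,t-z)$. These become parallel as $t\downarrow2|a_k|$. So (iv) fails if, for every $t$, the matrix \eqref{2x2} occurs on an invariant plane of some limit.
\end{remark}

When the coefficients are commensurable, $t$ cannot be adjusted continuously. We shall then use more modes, produced by the following classical fact.

\begin{lemma}\label{l:pell}
Let $B$ be a positive rational that is not a square, let $x_0\ge0$ and $y_0>0$ be rational, and let $q$ be a positive integer. There are $(x_i,y_i)\in(x_0,y_0)+q\Z^2$ with $x_i,y_i\to+\infty$ and $x_i^2-By_i^2=x_0^2-By_0^2$.
\end{lemma}

\begin{proof}
Write $B=B_1/B_2$ with positive integers $B_1,B_2$. By taking powers of one nontrivial solution of Pell's equation $t^2-B_1B_2s^2=1$, we find arbitrarily large solutions with $t-1$ and $s$ divisible by any prescribed integer. Set $x=tx_0+sB_1y_0$ and $y=ty_0+sB_2x_0$.
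\end{proof}

\section{Channels with distinct diffusivities}\label{s:distinct}

In this section $\alpha_f\ne\alpha_p$, and we write $\rho=\alpha_f/\alpha_p$. The next lemma isolates the resonances that we construct.

\begin{lemma}\label{l:iso}
Suppose that the line $(j,r_0)$ is simple, with $m_i/n_i\to\theta\in(0,\infty)$. If $\ell(r-r_0)/\theta\notin\Z$, then the line $(j,r)$ is empty.
\end{lemma}

\begin{proof}
Otherwise \eqref{E} gives, along a subsequence, $m_i'\in\N$ with $m_i^2-m_i'^2=2\ell(r-r_0)n_i+O(1)$. Then $m_i'/m_i\to1$, and the integers $m_i-m_i'$ converge to $\ell(r-r_0)/\theta$.
\end{proof}

\subsection{Incommensurable coefficients}

We use the following consequence of \cite[Theorem 1.1]{BG}, which extends a theorem of Dani and Margulis \cite{DaM} to inhomogeneous forms. \emph{Let $Q$ be a nondegenerate indefinite quadratic form on $\R^3$, and let $\mathcal L$ be a linear form whose kernel is a plane tangent to the cone $\{Q=0\}$. Assume that no nonzero linear combination of $Q$ and $\mathcal L^2$ has rational coefficients. Then, for every $\mathbf x_0\in\R^3$, the set of pairs $(Q(\mathbf x+\mathbf x_0),\mathcal L(\mathbf x))$, $\mathbf x\in\Z^3$, is dense in $\R^2$.}

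\begin{proposition}\label{p:A}
If $\rho\ne1$ and at least one of $\rho$, $\ell$ is irrational, then (iv) fails.
\end{proposition}

\begin{proof}
Consider
\[
\mathcal Q_k(m,m',n)=\alpha_f\bigl(m^2+\ell(n+k)^2\bigr)-\alpha_p(m'^2+\ell n^2).
\]
As a function of $\mathbf x=(m,m',n-\frac12)$, it equals $Q(\mathbf x+\mathbf x_0)$ plus a constant, where
\[
Q(\mathbf x)=\alpha_fx_1^2-\alpha_px_2^2+\ell(\alpha_f-\alpha_p)x_3^2 .
\]
The form $Q$ is nondegenerate, indefinite, and not proportional to a rational form.

For a null direction $\R\mathbf v$ of $Q$, let $\mathcal L$ define the tangent plane along it. The hypothesis of the quoted theorem fails for only countably many directions. Indeed, suppose that one rational form equals both $aQ+b\mathcal L^2$ and $a'Q+b'\mathcal L'^2$, with $bb'\ne0$. Then $(a-a')Q$ has rank at most two. Hence $a=a'$, and $\mathcal L'$ is proportional to $\mathcal L$. Excluding countably many further directions, we may also require that $v_1v_2v_3\ne0$ and that $\ell v_3/v_1$ and $\ell v_3/v_2$ be irrational.

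Let $t\in\R$. The theorem gives distinct points $\mathbf x_i\in\Z^3$ on which $\mathcal L$ is bounded and $\pi^2\mathcal Q_{k_0}+c_f-c_p\to t$. Every limit point of $\mathbf x_i/|\mathbf x_i|$ lies on both the cone and the plane, hence on $\R\mathbf v$. The function $\mathcal Q_k$ is even in $m$ and in $m'$, and is unchanged under $(n,k)\mapsto(-n,-k)$. After passing to a subsequence, we thus have $m_i,m_i',n_i\to+\infty$ and $k=\pm k_0$ such that
\[
E_{f,m_i,n_i+k}-E_{p,m_i',n_i}\to t .
\]
Take $\lambda_i=E_{p,m_i',n_i}$. The lines $(f,k)$ and $(p,0)$ are simple, and all others are empty by Lemma~\ref{l:iso}. The limit is \eqref{2x2}, and Remark~\ref{r:2x2} applies.
\end{proof}

\subsection{Commensurable coefficients}

We now couple two feed modes of equal energy to one permeate mode. A combination of the two feed modes does not excite the permeate, so it is an eigenvector whatever the energy of the permeate mode. The same holds for the adjoint, but the two combinations can be nearly orthogonal.

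\begin{proposition}\label{p:B}
If $\rho\ne1$ and both $\rho$ and $\ell$ are rational, then (iv) fails.
\end{proposition}

\begin{proof}
Let $B(k)=\rho\ell^2k^2/4+(\rho-1)\ell$. For infinitely many odd $k>0$, this number is positive and not a square. Otherwise $\sqrt{B(k)}$ would be rational, with bounded denominator, for all large odd $k$. The convergent sequence $\sqrt{B(k+2)}-\sqrt{B(k)}$ would then be eventually constant. This is impossible, since $\rho\neq1$ makes $\sqrt B$ strictly convex or strictly concave for large $k$.

Fix such a $k$, write $B=B(k)$, and fix an even integer $l$ with $0<l<k$. Choose a positive integer $q$ with $q\ell\in2\Z$. For large $N\in q\Z$ put $M=\ell kN/2$ and $n=N-k/2$. For $s\in\Z$,
\begin{equation}\label{chain}
(M+1-2s)^2+\ell(n+sk)^2=M^2+\ell N^2+(2s-1)^2(1+\ell k^2/4).
\end{equation}
Take $\lambda=E_{f,M+1,n}$. By \eqref{E} and \eqref{chain}, as $m',N\to\infty$,
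\[
E_{p,m',n+l}-\lambda=\pi^2\alpha_p\bigl(m'^2-B(N-N_*)^2\bigr)+\text{const}+o(1),\qquad N_*=\ell(l-k/2)/B .
\]
Lemma~\ref{l:pell} gives $m_i'\in\N$ and $N_i\in q\Z$, both tending to $+\infty$, along which $m'^2-B(N-N_*)^2$ is constant.

Along this sequence, the line $(p,l)$ is simple; call its mode $e_*$. Since $m_i'/n_i\to\sqrt B\notin\Q$, the other permeate lines are empty. By \eqref{chain}, each line $(f,sk)$ is simple, and its mode $e_s$ has energy
\[
E_s=\pi^2\alpha_f(4+\ell k^2)\,s(s-1).
\]
The other feed lines are empty, by Lemma~\ref{l:iso} with $\theta=\ell k/2$, because $k$ is odd. With $\omega_s=a_{sk-l}\neq0$, the limit is
\[
He_s=E_se_s-\sigma(-1)^s\omega_se_*,\qquad He_*=E_*e_*-\sum_s\omega_se_s .
\]

This operator has compact resolvent, and $E_s=0$ exactly for $s=0,1$. If $Hx=0$, the row $s=0$ gives $x_*=0$, and then $x_s=0$ for $s\ne0,1$. The same holds for $H^*$. The remaining row shows that $\Ker H$ and $\Ker H^*$ are spanned respectively by
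\[
u=\omega_1e_0+\omega_0e_1,\qquad u^*=\omega_1e_0-\omega_0e_1 .
\]
The range of $H$ is $(u^*)^\perp$. If $\omega_0^2\ne\omega_1^2$, it is a complement of $\Ker H$, and so it is the range of every power of $H$. Then \eqref{angle} gives
\[
|\omega_1^2-\omega_0^2|\ge\delta_0(\omega_0^2+\omega_1^2).
\]
Finally let $k\to\infty$ with $l/k\to\vartheta\in(0,1)$. By \eqref{asym},
\[
|\omega_1/\omega_0|\to|\coth\eta|\,\bigl(\vartheta/(1-\vartheta)\bigr)^{\varsigma}.
\]
We can choose $\vartheta$ so that this limit is different from $1$ and as close to $1$ as we wish. This is a contradiction.
\end{proof}

\section{Channels with equal diffusivities}\label{s:equal}

After dividing $T$ by the common diffusivity, we may assume that $\alpha_f=\alpha_p=1$. The two channels now resonate together. We call \emph{site} $r$ the pair of lines $(f,-r)$, $(p,-r)$. We take $\lambda=\pi^2(m_0^2+\ell n^2)$, where $m_0$ is a positive integer. Then, with the remainder of \eqref{E},
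\[
E_{j,m,n-r}-\lambda=\pi^2\Delta_r(m)+c_j+o(1),\qquad \Delta_r(m)=m^2-m_0^2-\ell r(2n-r).
\]
Eliminating $n$ gives the identity
\begin{equation}\label{elim}
k\Delta_r(m)-r\Delta_k(m_1)=km^2-rm_1^2+(r-k)(m_0^2+\ell kr).
\end{equation}
If $\Delta_r(m_i)\to D$ with $m_i\to\infty$, we say that site $r$ is simple with \emph{detuning} $D$. Its diagonal block in the limit is $\sh+\pi^2D$, where
\[
\sh=\begin{pmatrix}c_f&-a_0\\-a_0&c_p\end{pmatrix}.
\]

Suppose that $\sigma=1$. The block of $\sW$ between sites at distance $k$ is $a_k\sJ$ for odd $k$ and $a_k\mathsf S$ for even $k$, where
\[
\sJ=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \mathsf S=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Since $a_0>0$, the matrix $\sh$ has eigenvalues $z_+>\max(c_f,c_p)$ and $z_-<z_+$. Its eigenvectors are
\begin{equation}\label{epm}
\be_+=(\cos\varphi,-\sin\varphi),\qquad \be_-=(\sin\varphi,\cos\varphi),\qquad 0<\varphi<\pi/2,
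\end{equation}
and they satisfy $\sJ\be_+=-\be_-$ and $\sJ\be_-=\be_+$.

\subsection{Incommensurable coefficients}

\begin{proposition}\label{p:C}
If $\alpha_f=\alpha_p$ and $\ell$ is irrational, then (iv) fails.
\end{proposition}

\begin{proof}
Let $k=k_0$ and $D\in\R$. At step $i$ take $m_0=i$. By Weyl's theorem, $m_1^2/(2\ell k)$ is equidistributed modulo $1$. So the integers $m_1$ for which some half-integer $n$ gives $|\Delta_k(m_1)-D|<1/i$ have positive density.

For $1\le r\le i$, the integers $m_1$ such that $0<|km^2-rm_1^2|\le i^3$ for some $m$ have density zero. Indeed, they are finite in number if $r/k$ is a rational square. Otherwise $m_1\sqrt{r/k}$ is equidistributed modulo $1$, while the inequality forces it to lie within $O(1/m_1)$ of an integer.

Choose $m_1$ in the first set and outside these exceptional sets, so large that $m_1,n\ge i^3$. As $i\to\infty$, the sites $0$ and $k$ are simple, with detunings $0$ and $D$. For fixed $r>0$ with $r\ne k$, identity \eqref{elim} gives $k\min_m|\Delta_r(m)|\ge i^2-O(1)$. For $r<0$ we have $\Delta_r(m)\ge2\ell n-i^2$. So all other sites are empty.

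If $\sigma=-1$, then $a_0=0$, and the feed mode of site $0$ and the permeate mode of site $k$ span an invariant plane. If $\sigma=1$, the vectors $\be_+$ at site $0$ and $\be_-$ at site $k$ span an invariant plane. In both cases the restriction of $H$ is \eqref{2x2} plus a multiple of the identity, with $t=\text{const}-\pi^2D$. Remark~\ref{r:2x2} applies.
\end{proof}

\subsection{Commensurable coefficients: three resonant sites}

For the rest of this section $\ell$ is rational. We use Siegel's theorem \cite{Siegel}: \emph{if an integer polynomial $\mathcal P$ has degree at least three and only simple roots, then $y^2=\mathcal P(x)$ has finitely many integer solutions.}

\begin{lemma}\label{l:three}
Let $k<K$ be odd primes, and let $q$ be a positive integer with $q/(2\ell k)\in\Z$. Let $m_0,m_1,m_2$ be positive integers with $m_1\equiv m_0\pmod q$, and define $D$ by
\begin{equation}\label{D}
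kD=km_2^2-Km_1^2+(K-k)(m_0^2+\ell kK).
\end{equation}
There is a limit, with $m_0$ fixed, in which site $0$ is grazing, the sites $s^2k$ and $s^2K$ ($s=1,2,\dots$) are simple, and all other sites are empty. The detunings are
\begin{equation}\label{Dr}
D_{s^2k}=(s^2-1)(m_0^2+\ell s^2k^2),\qquad D_{s^2K}=(s^2-1)(m_0^2+\ell s^2K^2)+s^2D .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{l:pell} with $B=K/k$ gives $m_{1,i},m_{2,i}\to\infty$ that satisfy \eqref{D} and the congruence. Then
\[
n_i=\frac k2+\frac{m_{1,i}^2-m_0^2}{2\ell k}
\]
is a half-integer and $\Delta_k(m_{1,i})=0$. By \eqref{elim}, $\Delta_K(m_{2,i})=D$. The same identity, and its version with $(K,m_2)$ in place of $(k,m_1)$, show that $\Delta_{s^2k}(sm_{1,i})$ and $\Delta_{s^2K}(sm_{2,i})$ are given by \eqref{Dr}. Site $0$ is grazing, and the sites $r<0$ are empty.

For any other $r$, neither $r/k$ nor $r/K$ is a rational square. If site $r$ were not empty, \eqref{elim} would give integers $C_1,C_2$ such that
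\[
km^2=rm_{1,i}^2+C_1,\qquad km_{2,i}^2=Km_{1,i}^2+C_2
\]
for infinitely many $i$, with suitable integers $m$. We have $C_1\ne0$, $C_2\ne0$ and $KC_1\ne rC_2$, because $r/k$, $K/k$ and $r/K$ are not squares. Hence $(rx^2+C_1)(Kx^2+C_2)$ has four simple roots and takes square values at infinitely many integers. This contradicts Siegel's theorem.
\end{proof}

\subsection{The counter-current operator}

\begin{proposition}\label{p:Dm}
If $\alpha_f=\alpha_p$, $\ell\in\Q$ and $\sigma=-1$, then (iv) fails.
\end{proposition}

\begin{proof}
Fix a positive even integer $q_0$ with $\ell q_0\in4\Z$. Take primes $k<K$ congruent to $1$ modulo $q_0$, and write $\ell K(K-k)=4b$. The triple $(m_0,m_1,m_2)=(b+1,b+1,b-1)$ gives $D=0$ in \eqref{D}. Apply Lemma~\ref{l:pell} to the pair $(m_1,m_0)$, with $B=(K-k)/K$. We obtain triples with $D=0$, $m_1\equiv m_0\pmod q$ and $m_0$ arbitrarily large.

For each of them, take a term of the sequence of Lemma~\ref{l:three} so far out that $m_1,m_2,n\ge m_0$ and $\min_m|\Delta_r(m)|\ge m_0^2$ for all $|r|\le m_0$ other than $0,k,K$. This is possible by \eqref{Dr}. As $m_0\to\infty$, these terms define a limit in which the sites $0,k,K$ are simple with detuning zero, and all other sites are empty. Listing the three feed modes first, we have
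\[
H-c_f=\begin{pmatrix}0&-\mathbf A\\-\Sigma\mathbf A\Sigma&(c_p-c_f)I\end{pmatrix},\qquad
\mathbf A=(a_{s-r})_{r,s\in\{0,k,K\}},\qquad \Sigma=\diag(1,-1,-1).
\]

The real antisymmetric matrix $\mathbf A$ has kernel $\C\ba$ and range $\ba^\perp$, where $\ba=(a_{K-k},-a_K,a_k)$. So $u=(\Sigma\ba,0)$ lies in $\Ker(H-c_f)$, and $\mathcal R=\ba^\perp\oplus(\Sigma\ba)^\perp$ is invariant. Suppose that $\Sigma\ba\cdot\ba\ne0$. If $(x,y)\in\mathcal R$ is in the kernel, then $y\in\C\ba\cap(\Sigma\ba)^\perp=\{0\}$, and next $x\in\C\Sigma\ba\cap\ba^\perp=\{0\}$. Thus $H-c_f$ is bijective on $\mathcal R$, and \eqref{angle} holds for all $v\in\mathcal R$. It gives $|\Sigma\ba\cdot\ba|\ge\delta_0|\ba|^2$, that is,
\[
|a_{K-k}^2-a_K^2-a_k^2|\ge\delta_0(a_{K-k}^2+a_K^2+a_k^2).
\]

By the prime number theorem for arithmetic progressions, we can let $k\to\infty$ with $K/k$ tending to any $\vartheta>1$. Then \eqref{asym} yields
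\[
\frac{a_{K-k}^2}{a_K^2+a_k^2}\longrightarrow\frac{\tanh^2\eta}{(\vartheta-1)^2(1+\vartheta^{-2})}.
\]
The right side takes every positive value. A value close to $1$ and different from $1$ gives a contradiction.
\end{proof}

\subsection{The co-current operator}

The last case requires a second-order argument. Two sites at odd distance, with equal detunings, produce a double eigenvalue. We split it by two small perturbations of comparable size: one comes from keeping $m_0$ finite, and the other from a strongly detuned third site.

\begin{proposition}\label{p:Dp}
If $\alpha_f=\alpha_p$, $\ell\in\Q$, $\sigma=1$ and $\eta\neq0$, then (iv) fails.
\end{proposition}

\begin{proof}
Let $k$ be a large prime, to be fixed in Step 3, and let $K\in(2k,4k)$ be a prime.

\emph{Step 1: the double eigenvalue.} On the sites $0,k$ consider the matrix
\[
H_0=\begin{pmatrix}\sh&-a_k\sJ\\-a_k\sJ&\sh\end{pmatrix}.
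\]
By \eqref{epm}, it is the direct sum of two copies of $\left(\begin{smallmatrix}z_+&-a_k\\a_k&z_-\end{smallmatrix}\right)$. For large $k$ it has a real semisimple eigenvalue $z_0>\max(c_f,c_p)$ of multiplicity two, and $z_0\to z_+$ as $k\to\infty$. A basis of the eigenspace is
\[
U_\pm=(x_\pm,\pm x_\pm),\qquad x_\pm=\be_+\pm\theta\be_-,\qquad \theta=\frac{a_k}{z_0-z_-}.
\]
Note that $|\theta|\asymp k^{-2}$. Let $\Pi$ be the spectral projection. The operators $\sW$, $H_0$ and $\Pi$ are symmetric for the bilinear form $\{x,y\}=\sum_r(-1)^rx_r\cdot y_r$, where $r$ runs over the sites. We have $\{U_\pm,U_\pm\}=0$ and $\{U_+,U_-\}=2(1-\theta^2)$.

\emph{Step 2: its splitting.} Fix $t>0$. Let $H$ be the limit of Lemma~\ref{l:three} for $m_1=m_0$ and $m_2=\lceil m_0\sqrt{1+1/t}\,\rceil$. We study $H$ as $m_0\to\infty$, for $z$ near $z_0$, and we put $\varepsilon=(\pi m_0)^{-2}$. Here $D=m_2^2-m_0^2+\ell K(K-k)>0$. Call \emph{far} the nonempty sites other than $0$ and $k$. By \eqref{Dr}, $m_0^2/D_r\to t_r$ uniformly over the far sites, where
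\begin{equation}\label{tr}
t_K=t,\qquad t_{s^2k}=\frac1{s^2-1},\qquad t_{s^2K}=\frac1{s^2-1+s^2/t}\qquad(s\ge2).
\end{equation}

Let $\sM(z)$ be the diagonal operator whose entry on a nonempty line is $\sum\chi_\mu^2/(E_\mu-z)$, the sum being over the modes of that line. If $\phi=\sM(z)\sW\phi$, then
\begin{equation}\label{u}
u=\diag(E_\mu-z)^{-1}\sG^*\sW\phi
\end{equation}
satisfies $\sG u=\phi$ and $Hu=zu$. On a far site $\sM=\varepsilon t_r+o(\varepsilon)$, uniformly in $r$. On site $k$ we have $1/\sM=c_j-z$. On site $0$ the energies are $\xi_{j,m}^2+\kappa_j-\pi^2m_0^2$. The value at $(1,1)$ of the Green function of the transverse problem gives
\[
\sum_m\frac{2\chi_{j,m}^2}{\xi_{j,m}^2-\zeta^2}=\frac1{\gamma_j-\zeta\tan\zeta}.
\]
With $\zeta^2=\pi^2m_0^2+z-\kappa_j$, Taylor expansion shows that on site $0$
\[
1/\sM=2\gamma_j-2\zeta\tan\zeta=c_j-z-\varepsilon P(z-\kappa_j)+O(\varepsilon^2),\qquad P(s)=\frac{s^2(s+3)}{12}.
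\]

The far components of $\phi$ can be eliminated by a Neumann series. They are $O(\varepsilon|x|)$, where $x\in\C^4$ is the restriction of $\phi$ to the sites $0,k$. Put $z=z_0-\varepsilon\omega$. The remaining equation is
\begin{equation}\label{red}
\bigl(H_0-z_0+\varepsilon(\omega-G)+o(\varepsilon)\bigr)x=0,\qquad
G=\diag(P_f,P_p,0,0)+\sum_{r\text{ far}}t_r\,\sW_{\bullet r}\sW_{r\bullet}.
\end{equation}
Here $P_j=P(z_0-\kappa_j)$, and $\sW_{\bullet r}$, $\sW_{r\bullet}$ are the blocks of $\sW$ between site $r$ and the sites $0,k$. The remainder is holomorphic in $\omega$ and uniform for bounded $\omega$.

The Schur complement of \eqref{red} on $\Ran\Pi$ is $\varepsilon(\omega-\Pi G\Pi+o(1))$. Since $G$ is symmetric for $\{\cdot,\cdot\}$, the matrix of $\Pi G\Pi$ in the basis $U_+,U_-$ is
\[
\frac1{2(1-\theta^2)}\begin{pmatrix}G_0&G_-\\G_+&G_0\end{pmatrix},\qquad G_\pm=\{GU_\pm,U_\pm\},\qquad G_0=\{GU_+,U_-\}.
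\]
Suppose that $G_+G_-\ne0$. This matrix then has two distinct eigenvalues, with eigenvectors
\begin{equation}\label{vec}
\sqrt{G_-}\,U_+\pm\sqrt{G_+}\,U_- .
\end{equation}
By Rouch\'e's theorem, \eqref{red} has nontrivial solutions for two distinct values of $\omega$ when $m_0$ is large. Suitably normalized, they tend to the vectors \eqref{vec}. In \eqref{u}, the far modes and the grazing modes with $m\ne m_0$ have total norm $o(1)$, and the other four components equal $x+o(1)$. So $H$ has two eigenvectors, with different eigenvalues, whose angle tends to the angle between the vectors \eqref{vec}. It remains to find one $k$ for which $G_+/G_-$ takes arbitrarily small nonzero values as $t$ varies.

\emph{Step 3: the choice of $k$ and $t$.} Every far site $r\ne K$ satisfies $r\ge4k$, $t_r\le1/3$ and $|\sW_{r\bullet}U_\pm|\le Cr^{-2}$. Therefore
\begin{equation}\label{Gpm}
G_\pm=\Phi_\pm-t\Psi_\pm+O(k^{-3})\qquad\text{uniformly in }t>0,
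\end{equation}
where, writing $x_\pm=(x_{\pm,f},x_{\pm,p})$,
\begin{align*}
\Phi_\pm&=P_fx_{\pm,f}^2+P_px_{\pm,p}^2,\\
\Psi_\pm&=|a_K\sJ x_\pm\pm a_{K-k}\mathsf Sx_\pm|^2=(a_K\mp a_{K-k})^2x_{\pm,f}^2+(a_K\pm a_{K-k})^2x_{\pm,p}^2 .
\end{align*}
From \eqref{epm} we compute
\[
\Phi_+-\Phi_-=2\theta(P_f-P_p)\sin2\varphi,\qquad \Psi_--\Psi_+=4(1-\theta^2)a_Ka_{K-k}\cos2\varphi .
\]

Since $\eta\ne0$ and $\sigma=1$, we have $h_f\ne h_p$ and so $\kappa_f\ne\kappa_p$. Also $z_+>c_j>\kappa_j$, and $P$ is positive and strictly increasing on $(0,\infty)$. Thus $P_f$ and $P_p$ have distinct positive limits as $k\to\infty$. It follows that $\Phi_\pm\asymp1$ and $|\Phi_-/\Phi_+-1|\asymp k^{-2}$.

Next, $|a_K|\asymp|a_{K-k}|\asymp k^{-2}$, and both coordinates of $x_\pm$ stay away from zero. Hence $\Psi_\pm\asymp k^{-4}$. The ratio $\Psi_-/\Psi_+$ equals $1$ if $\cos2\varphi=0$, and stays away from $1$ otherwise. In both cases it differs from $\Phi_-/\Phi_+$ by at least a constant times $k^{-2}$. By \eqref{Gpm}, there is $c>0$ such that, for all large $k$,
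\[
\Bigl|G_--\frac{\Psi_-}{\Psi_+}\,G_+\Bigr|\ge ck^{-2}\qquad\text{for every }t>0.
\]
Fix such a $k$, large enough that $G_+>0$ for small $t$. By \eqref{tr}, $G_+$ is continuous in $t$, and it is negative for large $t$. So it takes arbitrarily small nonzero values, and at these values of $t$ we have $|G_-|\ge ck^{-2}/2$. The vectors \eqref{vec} then become parallel, which contradicts Proposition~\ref{p:angle}.
\end{proof}

Propositions \ref{p:A}, \ref{p:B}, \ref{p:C}, \ref{p:Dm} and \ref{p:Dp} cover all parameters with $\eta\neq0$. This proves Theorem~\ref{main}.

\section{Conclusion and comments}\label{s:concl}

For positive constant coefficients, the case found in \cite{GLV} is the only one in which the two-dimensional DCMD operator is diagonalizable. The resonances behind this depend on the arithmetic of $\alpha_f/\alpha_p$ and $L^2$, but the answer does not. The numerical example of \cite{GLV} has $L=2$, $\alpha_f=3$ and $\alpha_p=3.5$; with any unmatched positive speeds it falls under Proposition~\ref{p:B}.

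The obstruction lies at arbitrarily high frequency, so it does not rule out control designs that use finitely many modes. Our proof gives no rate, and it would be useful to know how fast the condition number of a modal truncation grows. The theorem does not address bases with parentheses. It also leaves open whether a Riesz basis made of Jordan chains of unbounded length can exist for some unmatched parameters.

\begin{thebibliography}{99}

\bibitem{BG} {\sc P.~Bandi and A.~Ghosh}, {\em On the density at integer points of a system comprising an inhomogeneous quadratic form and a linear form}, Math. Z., 299 (2021); arXiv:1905.12234.

\bibitem{DaM} {\sc S.~G. Dani and G.~A. Margulis}, {\em Orbit closures of generic unipotent flows on homogeneous spaces of $SL(3,\R)$}, Math. Ann., 286 (1990), pp.~101--128.

\bibitem{DM} {\sc P.~Djakov and B.~Mityagin}, {\em Criteria for existence of Riesz bases consisting of root functions of Hill and 1D Dirac operators}, J. Funct. Anal., 263 (2012), pp.~2300--2332.

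\bibitem{Eleiwi} {\sc F.~Eleiwi, N.~Ghaffour, A.~S. Alsaadi, L.~Francis, and T.~M. Laleg-Kirati}, {\em Dynamic modeling and experimental validation for direct contact membrane distillation (DCMD) process}, Desalination, 384 (2016), pp.~1--11.

\bibitem{GT} {\sc F.~Gesztesy and V.~Tkachenko}, {\em A Schauder and Riesz basis criterion for non-self-adjoint Schr\"odinger operators with periodic and antiperiodic boundary conditions}, J. Differential Equations, 253 (2012), pp.~400--437.

\bibitem{GLV} {\sc M.~Ghattassi, T.-M. Laleg, and J.-C. Vivalda}, {\em Analysis and output tracking design for the direct contact membrane distillation parabolic system}, arXiv:1902.00964.

\bibitem{KK} {\sc M.~Kolb and D.~Krej\v{c}i\v{r}\'{\i}k}, {\em Spectral analysis of the diffusion operator with random jumps from the boundary}, Math. Z., 284 (2016); arXiv:1507.08487.

\bibitem{MS19} {\sc B.~Mityagin and P.~Siegl}, {\em Local form-subordination condition and Riesz basisness of root systems}, J. Anal. Math., 139 (2019); arXiv:1608.00224.

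\bibitem{MS26} {\sc B.~Mityagin and P.~Siegl}, {\em Riesz property in the case of multiple eigenvalues}, arXiv:2605.04659.

\bibitem{RRS} {\sc V.~Rabinovich, S.~Roch, and B.~Silbermann}, {\em Limit Operators and Their Applications in Operator Theory}, Birkh\"auser, 2004.

\bibitem{Siegel} {\sc C.~L. Siegel} (under the pseudonym X), {\em The integer solutions of the equation $y^2=ax^n+bx^{n-1}+\dots+k$}, J. London Math. Soc., 1 (1926), pp.~66--68.

\bibitem{TW} {\sc M.~Tucsnak and G.~Weiss}, {\em Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.

\end{thebibliography}

\appendix

\section{The limits of the membrane distillation operator}\label{s:app}

\subsection{A uniform resolvent estimate}

\begin{lemma}\label{l:sum}
There is $C_0$ such that, for all $j$, $n$, $\lambda\in\R$ and $\varrho\ge1$,
\[
\sum_m\frac1{\max(\varrho,|E_{j,m,n}-\lambda|)}\le C_0\,\varrho^{-1/2}.
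\]
\end{lemma}

\begin{proof}
We have $|\xi_{j,m}^2-\xi_{j,m'}^2|\ge(\xi_{j,m}-\xi_{j,m'})^2\ge\pi^2(m-m')^2/4$. So at most $C(2^s\varrho)^{1/2}$ indices $m$ satisfy $|E_{j,m,n}-\lambda|\le2^s\varrho$. Summing over the dyadic ranges $s\in\N$ gives the result.
\end{proof}

Fix $\tau\ge1$ with $4C_0\tau^{-1/2}\|W\|\le1$. For $\lambda\in\R$, put $\Lambda=\max(\tau,|T_0-\lambda|)$ and $\|u\|_\pm=\|\Lambda^{\pm1/2}u\|$. These are norms on $\mathbf V$ and on its dual, and $\|u\|_-\le\|u\|\le\|u\|_+$. The $Y_{j,n}$ are orthonormal and $\Gamma e_{j,m,n}=\sqrt2\,\chi_{j,m}Y_{j,n}$. So Lemma~\ref{l:sum} and the Cauchy--Schwarz inequality give $\|\Gamma u\|^2\le2C_0\tau^{-1/2}\|u\|_+^2$. Hence
\[
\|\Gamma^*W\Gamma u\|_-\le\tfrac12\|u\|_+ .
\]
On the other hand, $\|(T_0-\lambda-\ii\tau)^{-1}v\|_+\le\|v\|_-$. By a Neumann series, $R_\lambda=(T-\lambda-\ii\tau)^{-1}$ exists and
\begin{equation}\label{res}
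\|R_\lambda v\|_+\le2\|v\|_-\qquad\text{for all }\lambda\in\R .
\end{equation}
In particular $R_\lambda\to0$ strongly as $\lambda\to+\infty$. If $F$ is compact, it follows that $\|R_\lambda F\|\to0$, and therefore
\begin{equation}\label{comp}
\|(T+F-\lambda-\ii\tau)^{-1}-R_\lambda\|\to0 .
\end{equation}

Now let $H$ be a limit, and define the spaces $\mathcal H_\pm$ by the weights $\max(\tau,|E_\mu|)^{\pm1/2}$. By Fatou's lemma, the bound of Lemma~\ref{l:sum} holds for the energies of each line. Together with $\|\sW\|\le2\|W\|$, this shows in the same way that $H-\ii\tau$ is an isomorphism from $\mathcal H_+$ onto $\mathcal H_-$. So $H$ is a closed operator on $\mathcal H$, with resolvent $R=(H-\ii\tau)^{-1}$.

\subsection{Convergence of the resolvents}

For a finitely supported $v\in\mathcal H$, let $J_iv\in\X$ be obtained by replacing each $e_\mu$ by the vector $e_{j,m,n_i+r}$ that represents $\mu$ at step $i$. Then $\|J_iv\|=\|v\|$ for large $i$. For $u_i\in\X$ and $u\in\mathcal H$, write $u_i\rightsquigarrow u$ if $\|u_i-J_iv\|\to\|u-v\|$ for every finitely supported $v$. Equivalently, $\limsup_i\|u_i-J_iv\|$ tends to zero along some sequence of such $v$ converging to $u$. This relation is linear, it implies $\|u_i\|\to\|u\|$, and every $u\in\mathcal H$ is the limit of some sequence.

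\begin{lemma}\label{l:conv}
If $u_i\rightsquigarrow u$, then $R_{\lambda_i}u_i\rightsquigarrow Ru$.
\end{lemma}

\begin{proof}
We claim that, for finitely supported $v$ and $v'$,
\begin{equation}\label{normconv}
\|(T-\lambda_i-\ii\tau)J_iv-J_iv'\|_-\to\|(H-\ii\tau)v-v'\|_- ,
\end{equation}
where the norm on the left is taken at $\lambda=\lambda_i$. The coefficient of $\Gamma^*W\Gamma J_iv$ on $e_{j,m,n_i+r}$ has the form $\chi_{j,m}\psi^i_{j,r}$. By Lemma~\ref{l:W}, $\psi^i\to\sW\sG v$ in square-summable norm. So, by Lemma~\ref{l:sum}, the lines with large $|r|$ contribute uniformly little to the squared norm. By the same lemma, the terms with $|E_{j,m,n_i+r}-\lambda_i|>\varrho$ contribute $O(\varrho^{-1/2})$ when $\varrho$ is large. For large $i$, the remaining terms belong to a fixed finite set of modes, and there the convergence is termwise by Definition~\ref{d:limit}. This proves \eqref{normconv}.

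From \eqref{res} and \eqref{normconv} we obtain
\[
\limsup_i\|R_{\lambda_i}u_i-J_iv\|\le2\|u-v'\|+2\|(H-\ii\tau)v-v'\|_- .
\]
Now let $v'\to u$ in $\mathcal H$ and $v\to Ru$ in $\mathcal H_+$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:angle}}

By the similarity \eqref{T}, some compact perturbation $T+F$ has a Riesz basis of generalized eigenvectors of order at most $d$. Let $[\cdot,\cdot]$ be the equivalent inner product for which this basis is orthonormal. The Riesz projection at an eigenvalue fixes the basis vectors belonging to that eigenvalue and annihilates the others. Hence $\X$ is the $[\cdot,\cdot]$-orthogonal sum of the root subspaces, and all Jordan blocks have size at most $d$.

Let $Hu=zu$ with $u\ne0$, and put $\zeta=(z-\ii\tau)^{-1}$. Define
\[
Z_i=(T+F-\lambda_i-\ii\tau)^{-1}-\zeta,\qquad Z=R-\zeta=-\zeta(H-z)R .
\]
For large $i$ the operators $Z_i$ are uniformly bounded, by \eqref{res} and \eqref{comp}. Decomposing on each root subspace, we write $Z_i=S_i+N_i$. Here $S_i$ is normal for $[\cdot,\cdot]$, the operator $N_i$ commutes with $S_i$, and $N_i^d=0$. Both are uniformly bounded, since the eigenvalues of $S_i$ are those of $Z_i$. Expanding $(Z_i-N_i)^d$ and $(S_i+N_i)^d$ gives
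\[
S_i^d=P_iZ_i,\qquad Z_i^d=S_iQ_i,
\]
where $P_i$ and $Q_i$ are uniformly bounded polynomials in $S_i$ and $N_i$. Thus $Z_i^{d^2}=S_i^dQ_i^d$. Since $S_i$ is normal, we have for all $x,y\in\X$
\begin{equation}\label{orth}
\bigl|[Z_i^{d^2}y,x]\bigr|\le C\|y\|\,\|S_i^dx\|\le C'\|y\|\,\|Z_ix\| .
\end{equation}

The operators $Z^{d^2}$ and $(H-z)^{d^2}$ have the same range, so $v=Z^{d^2}y$ for some $y\in\mathcal H$. Choose $u_i\rightsquigarrow u$ and $y_i\rightsquigarrow y$, and put $v_i=Z_i^{d^2}y_i$. Lemma~\ref{l:conv} and \eqref{comp} give $v_i\rightsquigarrow v$ and $\|Z_iu_i\|\to\|Zu\|=0$. By \eqref{orth}, $[v_i,u_i]\to0$. Consequently
\[
[u_i-v_i,u_i-v_i]\ge[u_i,u_i]-o(1).
\]
Passing to the limit gives \eqref{angle}, with a constant $\delta_0$ that depends only on the equivalence constants of the two inner products. \qed

\end{document}
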